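# Federated Learning via Rare Consensus Violations: How Many Rounds Must Harm a Strongly Convex Client?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus mechanisms for federated learning (FL) aim to lower the risk of every client in every round. On heterogeneous data they stall at a Pareto optimum and generally miss the minimizer of the average risk. Some rounds must therefore violate consensus, and we ask how many.

We consider $N$ clients with smooth, strongly convex risks of condition number $\kappa$, full participation and exact gradients. Every broadcast model counts. Accelerated gradient descent reaches accuracy $\varepsilon$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ violations. We show that $O(\log(\kappa/\varepsilon))$ suffice for any two clients, in any dimension. This is optimal for deterministic methods when $\kappa\ge3$ and $\varepsilon\le1/\kappa$. For $N$ clients, $O(\gamma N^2\log^2(N\kappa/\varepsilon))$ suffice if each client has at least a $1/\gamma$ share of the global curvature, however much the gradients disagree. Without that condition, the same bound holds with $\gamma=1/\eta$ if a client may lose an $\eta$ fraction of the round's global gain. Finally, for $\varepsilon\le 1/(14\kappa)$, deterministic methods need $\Omega(\min\{N,\sqrt\kappa\})$ violations even when all clients have the same curvature. Our algorithms use polynomially many rounds in total, but far more than accelerated methods.

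## 1 Introduction

Federated learning trains one model on data held by many clients [McMahan et al., 2017]. In each round the server broadcasts a model, and the clients return their gradients. When the data are heterogeneous, a round that lowers the average risk can raise the risk of an individual client.

Zheng et al. [2023] proposed to exclude such rounds. Their method, FedCOME, minimizes the average risk subject to the constraint that no client's risk increases from one round to the next. They call this *consensus*. Their convergence bound contains a drift term $\sigma_{QP}^2$, and their rate is obtained by assuming that this term vanishes.

In general the two goals are incompatible. Take the risks $(\theta-1)^2$ and $(\theta+1)^2$ and start at $\theta=1/2$. Every move harms a client, although the optimum is at $0$. The question left by the consensus mechanism is thus quantitative:

> *To reach the global optimum, in how many rounds must some client be harmed?*

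The standard answer counts all rounds. This gives $O(\sqrt\kappa\log(\kappa/\varepsilon))$ for accelerated gradient descent and $O(d\log(\kappa/\varepsilon))$ for cutting-plane methods in dimension $d$. We know of no better bound. A large improvement is not obvious, because consensus rounds make no progress at a Pareto optimum, and a gradient step away from one may remove only a $1/\kappa$ fraction of the gap.

In this paper we show that almost all of the work can be moved into consensus rounds. The server occasionally makes one deliberate jump, and then descends under consensus within a carefully chosen region. The descent performs the high-dimensional, ill-conditioned part of the optimization. The jumps only search over trade-offs between clients.

Our contributions, all for smooth and strongly convex risks with full participation and exact gradients, are as follows.

- **Two clients.** Any prescribed weighted optimum can be reached with $O(\log(\kappa/\varepsilon))$ violations, with no similarity assumption and no dependence on $d$ (Theorem 1). The key step is a consensus descent that optimizes one client while holding the other above a chosen risk level.
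- **Many clients.** If each client has a $1/\gamma$ share of the global curvature, $O(\gamma N^2\log^2(N\kappa/\varepsilon))$ violations suffice. For $\gamma=1$, one factor $N$ disappears (Theorem 2). A relaxed form of consensus needs no curvature condition (Corollary 2).
- **Lower bounds.** For deterministic methods, $\Omega(\log(1/\varepsilon))$ violations are necessary when $\kappa\ge3$, and $\Omega(\min\{N,\sqrt\kappa\})$ when $\varepsilon\le1/(14\kappa)$ (Theorem 3). At small $\varepsilon$, this makes Theorem 1 tight. It also makes Theorem 2 tight up to logarithms for $\gamma=1$ and $N\le\sqrt\kappa$.

## 2 Related Work

### 2.1 Data Heterogeneity

FedProx [Li et al., 2020] and SCAFFOLD [Karimireddy et al., 2020] correct local training so that heterogeneity does less damage to the average risk. They do not constrain individual risks. Similarity of Hessians is known to reduce communication [Shamir et al., 2014; Arjevani and Shamir, 2015; Hendrikx et al., 2020]. Our curvature condition is a one-sided form of the relative conditioning used by Hendrikx et al., applied to a different cost.

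### 2.2 Continual Learning and Common Descent

Steps that lower all objectives go back at least to Fliege and Svaiter [2000] and Désidéri [2012]. GEM [Lopez-Paz and Ranzato, 2017] projects gradients to protect earlier tasks. FedCOME averages such projections, as does UPGrad [Quinton and Rey, 2024]. Hu et al. [2026] give a unified analysis of these aggregation rules, and Gwardys et al. [2026] examine UPGrad empirically in FL. The guarantees in this line concern *some* Pareto stationary or Pareto optimal point, rather than a prescribed one.

The closest idea to ours is the controlled ascent of Mahapatra and Rajan [2020], who allow increases in order to reach a preferred Pareto optimum. To our knowledge, the number of increasing steps has not been bounded below the total iteration count.

### 2.3 Fairness and Safety

FedFV [Wang et al., 2021] and FedMGDA+ [Hu et al., 2022] reduce conflicts in order to treat clients fairly. Safe optimization [Sui et al., 2015] keeps all queries in a fixed safe set, whereas the consensus constraint tightens after every round. Monotone accelerated methods [Nishimura et al., 2024] control one sequence of iterates but take gradients at other, extrapolated points. Those points would count in our model.

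## 3 Preliminaries

The server seeks

$$\min_{\theta\in\mathbb R^d}\Big\{F(\theta):=\frac1N\sum_{i=1}^NF_i(\theta)\Big\}.$$

In round $t=0,1,\dots$ it broadcasts $\theta^t$ and receives $F_i(\theta^t)$ and $\nabla F_i(\theta^t)$ from every client. The starting point $\theta^0$ is given, and the last broadcast model is the output. Server computation is not charged.

**Definition 1 (Violation).** Round $t\ge1$ is a *violation* if $F_i(\theta^t)>F_i(\theta^{t-1})$ for some $i$.

The server cannot test a model without broadcasting it. Otherwise it could solve the problem off the record and then move once.

**Assumption 1.** Every $F_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2.** $\|\nabla F_i(\theta^0)\|\le\mu R$ for every $i$.

The server knows $\mu$, $L$ and $R$. For $\varepsilon\in(0,1)$, a model is *$\varepsilon$-optimal* if $F(\theta)-\min F\le\varepsilon\mu R^2$. Inside asymptotic notation, $\log x$ means $\max\{1,\ln x\}$.

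For the upper bounds we rescale so that $\theta^0=0$ and $\mu=R=1$. The unit ball $B$ then contains the minimizer of every convex combination of the $F_i$. On $B$, each $F_i$ has gradient norm at most $2\kappa$ and varies by at most $4\kappa$. We denote tangent planes by

$$T_i^q(y)=F_i(q)+\nabla F_i(q)\cdot(y-q)\le F_i(y).$$

## 4 Methodology

Our algorithms alternate *jumps*, which are arbitrary broadcasts in $B$, with descents that never violate consensus. The number of violations is therefore at most the number of jumps.

### 4.1 Consensus Mechanism

Let $\tau\in(0,1]$ and let $C\subseteq B$ be a compact convex set containing the current model $\theta$.

**Definition 2 (Stationarity).** The model $\theta$ is *$\tau$-stationary on $C$* if no $y\in C$ satisfies $\nabla F_i(\theta)\cdot(y-\theta)\le-\tau$ for all $i$.

The procedure $\mathrm{Descend}(C,\tau)$ picks such a $y$ as long as one exists, and broadcasts $\theta+h(y-\theta)$ with $h=\tau/(4\kappa)$.

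This procedure does not control where it ends. It may lower the risk of client 2 so quickly that this client then blocks all progress of client 1. For two clients we prevent this with a *wall*: an affine function $\ell\le F_2$ and a level $c\le\ell(\theta)$.

The procedure $\mathrm{Slide}(\ell,c,\tau)$ sets $m=\tau^2/(8\kappa)$ and $h=m/(4\kappa)$. It calls $y\in B$ *admissible* if

$$\nabla F_1(\theta)\cdot(y-\theta)\le-\tau,\qquad \nabla F_2(\theta)\cdot(y-\theta)\le-m,\qquad \ell(y)\ge c-m. \tag{1}$$

It repeats the following two steps.

1. If no point is admissible, replace $\ell$ by $T_2^\theta$. If there is still no admissible point, stop.
2. Take an admissible $y$, broadcast $\theta+h(y-\theta)$, and replace $c$ by $c-hm$.

The wall is replaced *only when the descent is blocked*. As we show next, this keeps an unknown target on the correct side of every wall.

### 4.2 Theoretical Analysis

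**Lemma 1.** $\mathrm{Descend}(C,\tau)$ makes no violation. It stops within $32\kappa^2/\tau^2$ rounds at a model that is $\tau$-stationary on $C$.

*Proof.* Since $\|y-\theta\|\le2$, smoothness gives

$$F_i(\theta+h(y-\theta))\le F_i(\theta)+h\nabla F_i(\theta)\cdot(y-\theta)+2\kappa h^2. \tag{2}$$

Each round thus lowers every risk by at least $h\tau/2$. Each risk varies by at most $4\kappa$ on $B$. ∎

**Lemma 2.** Start Slide with the wall $(\ell_0,c_0)$. It makes no violation and stops within $256\kappa^3/\tau^3$ rounds, at a model $\bar\theta$ with $F_2(\bar\theta)\ge c_0-\tau$. Moreover, for every $z\in B$ with $\ell_0(z)\ge c_0$, either $F_1(\bar\theta)<F_1(z)+\tau$ or $\bar\theta$ is $\tau$-stationary on $B$.

*Proof.* By (1) and (2), each round lowers $F_2$ by at least $hm/2$ and $F_1$ by at least $h\tau/2$. The number $n$ of rounds therefore satisfies $nh\le8\kappa/\tau$. This gives the round bound, and it shows that $c$ falls by at most $nhm\le\tau$ in total.

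A step preserves $\ell(\theta)\ge c$, because $(1-h)c+h(c-m)=c-hm$. A replacement preserves it too, because $T_2^\theta(\theta)=F_2(\theta)\ge\ell(\theta)$. Hence $F_2(\theta)\ge c\ge c_0-\tau$ throughout.

Now suppose that $F_1(\bar\theta)\ge F_1(z)+\tau$. The same inequality holds at all earlier models, so by convexity $z$ always satisfies the first condition of (1). We claim that it always satisfies the third. This holds initially, and steps only lower $c$. At a replacement no point is admissible, so $z$ must fail the second condition:

$$\nabla F_2(\theta)\cdot(z-\theta)>-m. \tag{3}$$

The new wall then has $T_2^\theta(z)>F_2(\theta)-m\ge c-m$, which proves the claim.

Slide stops just after a replacement, so $\ell=T_2^{\bar\theta}$ and (3) holds at $\bar\theta$. Suppose that some $y'\in B$ has $\nabla F_i(\bar\theta)\cdot(y'-\bar\theta)\le-\tau$ for $i=1,2$. Since $m\le\tau$, the segment $[y',z]$ contains a point $y$ with $\nabla F_2(\bar\theta)\cdot(y-\bar\theta)=-m$. This point satisfies the first condition of (1), as both endpoints do. It also satisfies $\ell(y)=F_2(\bar\theta)-m\ge c-m$. So $y$ is admissible, a contradiction. ∎

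One jump across a tangent plane, followed by Slide, can therefore carry the model a long way along the Pareto front. Algorithm 1 in Appendix A chooses these jumps.

**Theorem 1.** Let $N=2$, let Assumptions 1 and 2 hold, and let $\lambda^*\in[0,1]$. Algorithm 1 outputs an $\varepsilon$-optimal model for $\lambda^*F_1+(1-\lambda^*)F_2$ with $O(\log(\kappa/\varepsilon))$ violations. Its total number of rounds is polynomial in $\kappa/\varepsilon$. Neither bound depends on $d$.

The proof is in Appendix B.

**Corollary 1.** Let $N$ be arbitrary, let Assumptions 1 and 2 hold, and split the clients into two groups. An $\varepsilon$-optimal model for $F$ can be reached so that neither group's average risk increases, except in $O(\log(\kappa/\varepsilon))$ rounds. The same holds with the two group averages replaced by $F$ and any one fixed $F_j$.

*Proof.* Averages of risks satisfy both assumptions. Apply Theorem 1, with $\lambda^*$ equal to the first group's share of the clients, or with $\lambda^*=1$ for the pair $(F,F_j)$. ∎

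### 4.3 Many Clients

To protect all $N$ clients individually, we use one more condition.

**Assumption 3 (Curvature overlap).** For a known $\gamma\ge1$, the function $\gamma F_i-F$ is convex for every $i$.

This condition ignores linear terms, so the gradients may disagree arbitrarily. For regularized linear models with squared or cross-entropy loss, the labels enter only through affine terms. The condition then holds for *arbitrary labels* whenever the pooled feature distribution is at most $\gamma$ times that of each client. It always holds with $\gamma=\kappa$, so we may assume $\gamma\le\kappa$.

Our method combines consensus descent with the level method [Lemaréchal et al., 1995] and the center-of-gravity method [Levin, 1965; Newman, 1965]. We use the following consequence of Grünbaum's inequality [1960]:

> If $K\subset\mathbb R^n$ is a convex body and $K'\subseteq K$ is a compact convex set that misses the centroid of $K$, then $\operatorname{vol}K'\le(1-1/e)\operatorname{vol}K$.

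Let $\hat F_i=\max_qT_i^q$, where $q$ ranges over the models broadcast so far. Put $\hat F=\frac1N\sum_i\hat F_i\le F$. The *gap* is the least observed value of $F$ minus $\min_B\hat F$. It bounds the error of the best model seen, and it is at most $1$ after round $0$.

Algorithm 2 runs phases until the gap is at most $\varepsilon$. At the start of a phase, let $\Delta$ be the gap and let $\Lambda=\min_B\hat F$. By the minimax theorem, there are probability distributions $\alpha_1,\dots,\alpha_N$ on past models such that the functions $\ell_i=\sum_q\alpha_i(q)T_i^q$ satisfy

$$\frac1N\sum_i\ell_i\ge\Lambda\quad\text{on }B. \tag{4}$$

For the duration of the phase, fix

$$\Phi_i=\sum_q\alpha_i(q)\,\frac1N\sum_jT_j^q,\qquad \pi=(\ell_1,\dots,\ell_N,\Phi_1,\dots,\Phi_N),\qquad g=\frac{\Delta}{4\gamma},\qquad\rho=\frac g{2N}.$$

The map $\pi$ is affine with values in $\mathbb R^{2N}$. The phase repeats two steps.

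1. With the current $\hat F$, let $S=\{y\in B:\hat F(y)\le\Lambda+\rho\}$. Jump to a point $y\in S$ for which $\pi(y)$ is the centroid of $\pi(S)$.
2. Run $\mathrm{Descend}(C,g/2)$ on the slice $C=\{y'\in B:\pi(y')=\pi(y)\}$.

The phase ends once a model with $F\le\Lambda+\Delta/2$ has been seen, or once $\min_B\hat F>\Lambda+\rho/2$.

**Theorem 2.** Under Assumptions 1–3, Algorithm 2 outputs an $\varepsilon$-optimal model with

$$O\big(\gamma N^2\log(N\kappa/\varepsilon)\log(1/\varepsilon)\big)$$

violations. If $\gamma=1$, a variant needs only $O(N\log(\kappa/\varepsilon)\log(1/\varepsilon))$. The total number of rounds is polynomial in $N$, $\kappa$ and $1/\varepsilon$. None of these bounds depends on $d$.

*Proof.* Let $\theta$ be the model at the end of step 2. We distinguish two cases.

*Case 1: some client has $F_i(\theta)-\ell_i(\theta)\le g$.* The convex function $\gamma F_i-F$ lies above its tangent planes. Averaging these inequalities with the weights $\alpha_i$ gives

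$$F-\Phi_i\le\gamma(F_i-\ell_i).$$

We also have $\Phi_i(\theta)=\Phi_i(y)\le\hat F(y)\le\Lambda+\rho$, with $\hat F$ as in step 1. Hence $F(\theta)\le\Lambda+\rho+\gamma g\le\Lambda+\Delta/2$, and the phase ends.

*Case 2: every client has $F_i(\theta)-\ell_i(\theta)>g$.* Take any $y'\in C$. By stationarity, some $i$ satisfies

$$T_i^\theta(y')>F_i(\theta)-g/2>\ell_i(\theta)+g/2=\ell_i(y')+g/2.$$

The updated function $\hat F_i$ dominates $T_i^\theta$, and $\hat F_j\ge\ell_j$ for all $j$. With (4), this gives

$$\hat F(y')>\Lambda+\frac g{2N}=\Lambda+\rho. \tag{5}$$

So the new $S$ misses the whole slice $C$, and the new $\pi(S)$ misses the old centroid. Measure volume in the affine hull of $\pi(B)$, whose dimension is $n\le2N$. If $n=0$, then $S$ is now empty and the phase ends. Otherwise $\operatorname{vol}\pi(S)$ has fallen by a factor of at least $1-1/e$.

While the phase continues, some $y_0\in B$ has $\hat F(y_0)\le\Lambda+\rho/2$. Since $\hat F$ is $2\kappa$-Lipschitz, $S$ contains $y_0+\frac\rho{8\kappa}(B-y_0)$. Therefore

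$$\operatorname{vol}\pi(S)\ge\Big(\frac\rho{8\kappa}\Big)^n\operatorname{vol}\pi(B).$$

It follows that a phase has at most $1+5N\ln(8\kappa/\rho)$ jumps. Here $\rho\ge\varepsilon/(8\kappa N)$.

Either ending of a phase lowers the gap by at least $\rho/2=\Delta/(16\gamma N)$. There are thus $O(\gamma N\log(1/\varepsilon))$ phases. One final jump returns to the best model, and Lemma 1 bounds the length of each descent.

If $\gamma=1$, the convex functions $F_i-F$ sum to zero and are therefore affine. Then $\hat F_i-\hat F=F_i-F$, so (4) can be achieved with one common distribution $\alpha$. With this choice, $\hat F_j-\ell_j$ is the same function for every $j$. The factor $N$ disappears from (5), and the proof goes through with $\rho=g/2$. ∎

Assumption 3 can be dropped if a client may lose a small fraction of what the population gains.

**Corollary 2.** Let Assumptions 1 and 2 hold, and let $\eta\in(0,1]$. An $\varepsilon$-optimal model can be reached so that, in all but $O(\eta^{-1}N^2\log(N\kappa/\varepsilon)\log(1/\varepsilon))$ rounds, $F$ does not increase and

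$$F_i(\theta^t)-F_i(\theta^{t-1})\le\eta\,\big(F(\theta^{t-1})-F(\theta^t)\big)\qquad\text{for every }i.$$

*Proof.* The functions $\tilde F_i=(F_i+\eta F)/(1+\eta)$ have average $F$ and satisfy Assumptions 1 and 2. They satisfy Assumption 3 with $\gamma=(1+\eta)/\eta$, since $\gamma\tilde F_i-F=F_i/\eta$. Apply Theorem 2 to them. A round in which no $\tilde F_i$ increases has both stated properties. ∎

### 4.4 Lower Bounds

**Theorem 3.** Let $N\ge2$. Consider a deterministic algorithm that outputs an $\varepsilon$-optimal model on every instance satisfying Assumptions 1–3 with $\gamma=1$.

(a) If $\kappa\ge3$, then on some instance with $d=1$ it makes at least $\log_{4096}\frac1{50\varepsilon}-1$ violations.

(b) If $\varepsilon\le1/(14\kappa)$, then on some instance with $d\le N/2$ it makes at least $\min\{\lfloor N/2\rfloor,\lfloor\sqrt{(\kappa-1)/24}\rfloor\}$ violations.

The proof is in Appendix C.

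### 4.5 Discussion

For two clients, $\kappa\ge3$ and $\varepsilon\le1/\kappa$, the deterministic violation complexity is $\Theta(\log(1/\varepsilon))$. Every dimension thus costs the same order as dimension one. By contrast, the number of *rounds* must grow like $\sqrt\kappa$ in high dimension [Nemirovski and Yudin, 1983]. Theorem 3(b) shows that no comparable saving is possible in the worst case once there are about $\sqrt\kappa$ clients.

Three limitations remain.

- We do not know whether polylogarithmically many violations suffice for a fixed $N\ge3$ under exact consensus without Assumption 3. With two walls, the argument of Lemma 2 preserves only a weighted sum of the two inequalities that it needs.
- For $\gamma>1$, a factor of about $\gamma N$ separates our bounds when $N\le\sqrt\kappa$.
- Our total round counts are polynomials of high degree, and we compute centroids exactly. The results establish what is possible, and we make no claim of practical efficiency.

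## 5 Conclusion

We studied how often a federated method must harm a client in order to minimize the average of smooth, strongly convex risks. For two clients, logarithmically many such rounds suffice. For clients with overlapping curvature, the count is polynomial in $N$ and $\gamma$, logarithmic in the condition number, and independent of the dimension. Lower bounds for deterministic methods show that both a logarithm and a dependence on $N$ are necessary.

## Ethical Statement

This work uses no data. Our guarantees limit how often a client is harmed, but a single jump may raise its risk substantially. The algorithms also transmit individual gradients and provide no privacy guarantee.

## A Pseudocodes

Algorithm 2 is fully specified in Section 4.3. For Algorithm 1, set

$$\xi=\frac\varepsilon{4\kappa},\qquad w_0=\frac\xi{16\kappa^3},\qquad\delta=\frac{w_0\xi}{24},\qquad\tau=\Big(\frac\delta{4\kappa}\Big)^2,\qquad J=\lceil C_0\ln(2\kappa/\varepsilon)\rceil,$$

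where $C_0$ is a sufficiently large absolute constant. Write $G_\lambda=\lambda F_1+(1-\lambda)F_2$.

The routine *Certify* runs $\mathrm{Descend}(B,\tau)$ and returns a *pair* $(p,\lambda)$. Here $p$ is the final model, and $\lambda\in[0,1]$ satisfies

$$\nabla G_\lambda(p)\cdot(y-p)\ge-\tau\qquad\text{for all }y\in B. \tag{6}$$

Such a $\lambda$ exists by stationarity and the minimax theorem.

**Algorithm 1 (two clients).**

1. Starting from $0$, let $(p,\lambda)\leftarrow$ Certify. If $\lambda=\lambda^*$, go to step 5. If $\lambda>\lambda^*$, swap the clients and replace $\lambda,\lambda^*$ by $1-\lambda,1-\lambda^*$.
2. Jump to $\arg\min_{y\in B}\{T_1^p(y)+\frac\kappa2\|y-p\|^2\}$ and let $(p',\lambda')\leftarrow$ Certify. If $\lambda'\ge\lambda^*$, go to step 4. Otherwise set $(p,\lambda)\leftarrow(p',\lambda')$ and $g\leftarrow2\kappa$.
3. Repeat the following $J$ times, then go to step 5.
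   - Put $w=\lambda/(1-\lambda)$ and $c=F_2(p)+wg/2$.
   - If $T_2^p<c$ on all of $B$, halve $g$ and begin the next repetition.
   - Jump to some $y\in B$ with $T_2^p(y)\ge c$. Run $\mathrm{Slide}(T_2^p,c,\tau)$ and let $(p',\lambda')\leftarrow$ Certify. In the test below, $c$ keeps its value from before Slide.
   - If $\lambda'\ge\lambda^*$, go to step 4.
   - If $F_2(p')\ge c-\tau$, *accept* by setting $(p,\lambda)\leftarrow(p',\lambda')$. Otherwise halve $g$.
4. Repeat $J$ times: jump to $(p+p')/2$ and let $(q,\nu)\leftarrow$ Certify. Replace $(p,\lambda)$ by $(q,\nu)$ if $\nu<\lambda^*$, and replace $(p',\lambda')$ otherwise.
5. Jump to the past model with the least value of $G_{\lambda^*}$.

## B Convergence Analysis

Let $\theta(\lambda)\in B$ minimize $G_\lambda$. Put $a(\lambda)=F_1(\theta(\lambda))$ and $b(\lambda)=F_2(\theta(\lambda))$.

### B.1 Lemmas

**Lemma 3.** For $\lambda<\lambda'$, let $A=a(\lambda)-a(\lambda')$, $D=b(\lambda')-b(\lambda)$ and $s=\frac12\|\theta(\lambda)-\theta(\lambda')\|^2$. Then

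$$A\ge s,\qquad D\ge s,\qquad(1-\lambda')D\le\lambda'A,\qquad A\le8\kappa^2(\lambda'-\lambda).$$

In particular, $a$ is nonincreasing and $b$ is nondecreasing.

*Proof.* Strong convexity of $G_{\lambda'}$ and $G_\lambda$ gives

$$\lambda'A-(1-\lambda')D\ge s,\qquad(1-\lambda)D-\lambda A\ge s.$$

The first inequality implies the third claim. Combining the two with weights $(1-\lambda,1-\lambda')$ gives $(\lambda'-\lambda)A\ge(2-\lambda-\lambda')s$, so $A\ge s$. The weights $(\lambda,\lambda')$ give $(\lambda'-\lambda)D\ge(\lambda+\lambda')s$, so $D\ge s$.

Adding the two inequalities gives $2s\le(\lambda'-\lambda)(A+D)$. Since $A,D\le2\kappa\sqrt{2s}$, we get $\sqrt{2s}\le4\kappa(\lambda'-\lambda)$. The last claim follows. ∎

**Lemma 4.** Every pair $(p,\lambda)$ satisfies

$$\|p-\theta(\lambda)\|^2\le2\tau,\qquad|F_1(p)-a(\lambda)|\le\delta,\qquad|F_2(p)-b(\lambda)|\le\delta.$$

*Proof.* Convexity and (6) give $G_\lambda(p)-\min G_\lambda\le\tau$. Strong convexity gives the distance bound. The other two bounds follow because $2\kappa\sqrt{2\tau}\le\delta$. ∎

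### B.2 Proof of Theorem 1

The algorithm makes at most $2J+2$ jumps, and Lemmas 1 and 2 bound the length of every descent. It remains to prove accuracy.

Call a pair *good* if $\|\theta(\lambda)-\theta(\lambda^*)\|^2\le2\xi$. A good pair has $\|p-\theta(\lambda^*)\|^2\le4\tau+4\xi\le8\xi$. By smoothness, its error for $G_{\lambda^*}$ is then at most $4\kappa\xi=\varepsilon$.

Suppose, for a contradiction, that no good pair occurs. By Lemma 3, every pair with $\lambda<\lambda^*$ satisfies

$$a(\lambda)-a(\lambda^*)>\xi,\qquad b(\lambda^*)-b(\lambda)>\xi,\qquad\frac\lambda{1-\lambda}<\frac{8\kappa^2}\xi. \tag{7}$$

Let $z=\theta(1)$ be the minimizer of $F_1$. Note that (7) implies $a(\lambda)-a(1)>\xi$, and that $\tau\le\delta$.

*Step 2 makes the slope positive.* Compare the point chosen in step 2 with $p+(z-p)/\kappa$. By smoothness and strong convexity, its $F_1$ value is at most $(1-1/\kappa)F_1(p)+a(1)/\kappa$. Descent can only lower this value. Lemma 4 then gives

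$$a(\lambda')\le a(\lambda)-\xi/\kappa+2\delta\le a(\lambda)-\xi/(2\kappa).$$

Lemma 3 yields $\lambda'\ge w_0$. Thus $w\ge w_0$ when step 3 begins.

*Step 3 exits to step 4.* We prove by induction that

$$a(\lambda)-a(1)\le2g\qquad\text{and}\qquad w\ge w_0.$$

Both hold initially. By (7), the first implies $g>\xi/2$.

Consider a repetition in which $a(\lambda)-a(1)\ge g$. Apply (6) at $z$, divide by $1-\lambda$, and use convexity of $F_1$:

$$T_2^p(z)\ge F_2(p)+w\big(F_1(p)-a(1)\big)-(1+w)\tau\ge F_2(p)+w(g-\delta)-(1+w)\tau\ge c.$$

The last inequality holds because $\delta+\tau+\tau/w\le3\delta/w_0\le g/2$. So the jump is possible, and Lemma 2 applies to $z$. It leaves two alternatives.

- Slide ends at a $\tau$-stationary model. Then Certify does not move, and $F_2(p')\ge c-\tau$.
- We have $F_1(p')<a(1)+\tau$. Then $a(\lambda')-a(1)\le2\delta<\xi$, so (7) forces $\lambda'\ge\lambda^*$.

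Such a repetition therefore accepts or exits. Consequently $g$ is halved only when $a(\lambda)-a(1)<g$, and halving preserves the induction hypothesis.

At an acceptance, Lemma 4 gives

$$b(\lambda')-b(\lambda)\ge wg/2-3\delta\ge wg/4>0.$$

Hence $\lambda'>\lambda$, which again preserves the hypothesis. With $w'=\lambda'/(1-\lambda')$, Lemma 3 also gives

$$w'\big(a(\lambda)-a(\lambda')\big)\ge wg/4.$$

Thus either $w'\ge2w$ or $a(\lambda)-a(\lambda')\ge g/8$. This slope-or-gap dichotomy parallels Radzik's [1992] analysis of Newton's method.

By (7), the first event occurs at most $\log_2(8\kappa^2/(\xi w_0))$ times. The second occurs at most 16 times for each value of $g$. Finally, $g$ takes at most $1+\log_2(4\kappa/\xi)$ values. For large $C_0$, step 3 therefore exits in fewer than $J$ repetitions.

*Step 4 cannot last $J$ repetitions.* Here $\lambda<\lambda^*\le\lambda'$. Let $A=a(\lambda)-a(\lambda')$ and $D=b(\lambda')-b(\lambda)$. By (7), both exceed $\xi\ge8\delta$. Convexity, descent and Lemma 4 give

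$$a(\nu)\le\frac{a(\lambda)+a(\lambda')}2+2\delta\le a(\lambda')+\frac34A,\qquad b(\nu)\le b(\lambda)+\frac34D.$$

Monotonicity of $a$ and $b$ now gives $\lambda<\nu<\lambda'$. After the replacement, neither $A$ nor $D$ has increased, and one of them is at most $3/4$ of its previous value. Their product starts at no more than $16\kappa^2$ and always exceeds $\xi^2$. For large $C_0$ this is impossible over $J$ repetitions, which is the required contradiction. ∎

## C Proof of Theorem 3

In both parts, we add linear terms to a common function $F$, so that $\gamma=1$. Any two distinct points of a central region will be incomparable, in that each is worse than the other for some client. Visiting $T+1$ distinct central points then requires at least $T$ violations, whatever is broadcast in between. Outside the central region, $F$ will reveal nothing about the instance. Clients not mentioned have risk $F$. We take $\mu=1$ and $\theta^0=0$.

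### C.1 Part (a)

Let $T$ be the largest integer with $4096^T<1/(50\varepsilon)$. We may assume $T\ge1$.

Let $\psi$ be the even, continuous, piecewise linear function that equals $1/32$ on $[0,1/2]$, equals $-5/64$ at $3/4$, and vanishes on $[1,\infty)$. It is $1/2$-Lipschitz and has integral zero.

For signs $\sigma_1,\dots,\sigma_T$, define

$$r_k=64^{-k},\qquad m_0=0,\qquad m_k=m_{k-1}+2\sigma_kr_k,\qquad I_k=[m_k-r_k,m_k+r_k].$$

The interval $I_k$ lies in the middle half of $I_{k-1}$ and does not contain $m_{k-1}$. Define $F$ by $F(-1)=1$ and

$$F'(x)=2x-2\sum_{k=1}^T\sigma_kr_{k-1}\,\psi\Big(\frac{x-m_{k-1}}{r_{k-1}}\Big).$$

The summands have nonzero slope on disjoint sets, so $1\le F''\le3$ almost everywhere. On $I_T$ we have $F'(x)=2(x-m_T)$, so the minimizer is $m_T$. Since $\psi$ has integral zero, $F$ and $F'$ outside $I_k$ do not depend on $\sigma_{k+1},\dots,\sigma_T$.

Give two clients the risks $F(x)\pm3x$. On $[-1,1]$ we have $|F'|\le2$, so distinct points of this interval are incomparable. Assumption 2 holds with $R=5$.

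Fix the signs as the algorithm runs. When $k<T$ signs are fixed and a query lies in $I_k$, choose $\sigma_{k+1}$ so that $I_{k+1}$ misses the query. Every answer is then determined by the signs already fixed.

Up to and including the query that fixes $\sigma_T$, all queries lie outside $I_T$. Their error is at least $r_T^2/2>\varepsilon R^2$. The algorithm must therefore visit $T$ distinct sign-fixing points, followed by a point of $I_T$. All of them lie in $[-1,1]$. ∎

### C.2 Part (b)

We adapt the resisting oracle of Nemirovski and Yudin [1983], with local smoothing as in Guzmán and Nemirovski [2015]. An additional norm term hides the instance from distant queries.

Let $T$ be the stated minimum, and assume $T\ge1$. Put $d=T$ and $\beta=2/(\kappa-1)\le1/12$. For signs $\sigma_k$ and a permutation $(j_1,\dots,j_T)$ of the coordinates, define

$$\phi(y)=\max\Big\{2\|y\|-3,\ \max_{k\le T}(\sigma_ky_{j_k}-2\beta k)\Big\},$$

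$$E(x)=\min_y\Big\{\phi(y)+\frac{\|x-y\|^2}\beta\Big\},\qquad F(x)=E(x)+\frac{\|x\|^2}2.$$

The function $\phi$ is convex and 2-Lipschitz. Its Moreau envelope $E$ is therefore convex, 2-Lipschitz and $(\kappa-1)$-smooth, with $\phi-\beta\le E\le\phi$. The minimizing $y$ lies within distance $\beta$ of $x$. Thus $E(x)$ and $\nabla E(x)$ depend only on $\phi$ within that distance.

Give $2T$ clients the risks $F(x)\pm7\sqrt T\,x_j$ for $j=1,\dots,T$. Assumption 1 holds, and Assumption 2 holds with $R=9\sqrt T$.

Call $x$ *central* if $\|x\|\le4$. On the central ball, $F$ is 6-Lipschitz. Distinct central points $x,x'$ differ by at least $\|x-x'\|/\sqrt T$ in some coordinate, so they are incomparable. Within distance $\beta$ of a noncentral point, $\phi(y)=2\|y\|-3$. A noncentral query therefore reveals nothing about the signs or the permutation, and it has $F>0$.

At the $k$-th distinct central query $x$, with $k\le T$, choose $j_k$ to be an unused coordinate maximizing $|x_j|$. Choose $\sigma_k$ so that $\sigma_kx_{j_k}=|x_{j_k}|$. For $k'>k$ and $\|y-x\|\le\beta$,

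$$\sigma_{k'}y_{j_{k'}}-2\beta k'\le|x_{j_k}|+\beta-2\beta(k+1)\le\sigma_ky_{j_k}-2\beta k.$$

Later choices thus do not affect the answer at $x$. Since $24T^2\le\kappa-1$, this query satisfies

$$F(x)\ge-2\beta k-\beta\ge-3\beta T\ge-\frac1{4T}.$$

On the other hand, the point with coordinates $y_{j_k}=-\sigma_k/T$ has $F\le-1/(2T)$. Every noncentral query, and each of the first $T$ distinct central queries, therefore has error at least $1/(4T)$.

This error exceeds $\varepsilon R^2=81T\varepsilon$, because $324T^2<14\kappa\le1/\varepsilon$. The algorithm must visit at least $T+1$ distinct central points, and so it makes at least $T$ violations. ∎
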